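# On Case-Based Learning of Languages with One Weight or Four Similarity Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

A case-based learner describes a language by stored examples and a similarity measure. It learns by collecting cases if it must store or discard each example on arrival and may never delete one. Globig, Jantke, Lange, and Sakakibara proved that every indexable class can be learned in this way from positive and negative data, provided that unboundedly many case weights may be tuned. They also proved that one fixed measure does not suffice.

We strengthen their theorem in two ways. First, it suffices to tune a single weight, that of the empty string. This is optimal, and in general the weight must take infinitely many values. Second, every indexable class can be learned without weights by switching among four fixed measures. Three measures suffice if finiteness is decidable, whereas two never suffice for a class containing the non-empty finite and the co-finite languages. Hence exactly three measures are needed for the regular languages, the context-free languages, and the languages of containment decision lists.

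## 1 Introduction

A case-based system answers a query by comparing it with cases it has kept from earlier experience. Such a system can learn by keeping more cases or by revising its notion of similarity. If the similarity measure may be revised freely, it can encode the whole target concept, and the cases play almost no role. It is therefore natural to ask how little revision is enough.

Case-based learning was formalized within inductive inference by Jantke [Jan92] and by Jantke and Lange [JL95]. Globig and Lange [GL94] studied representability and case selection for a fixed measure. We consider learning of indexable classes from informant by *collecting cases*: only the current example can enter the case base, and no case ever leaves it.

Sakakibara, Jantke, and Lange [SJL94] showed that every indexable class with a decidable finiteness problem is learnable in this model if parameters of the measure may be tuned. Globig, Jantke, Lange, and Sakakibara removed the assumption on finiteness [GJLS97, Theorem 9]. Their parameters are weights of individual cases, as in [CS93]. Their learner gives weight 0 to all stored cases but two, so the number of altered weights grows with the number of mind changes. They also showed that one fixed measure cannot serve for all finite and co-finite languages [GJLS97, Theorem 7].

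To our knowledge, these have remained the best bounds for this model. Later work on principles for improving case bases [BJ99], and on memory-limited learners receiving positive data [KMSV26], addresses different questions.

We prove the following.

* Every indexable class is learnable by collecting cases and tuning **one** weight, attached to a string fixed in advance (Theorem 3).
* Every indexable class is learnable by collecting cases with **four** fixed measures (Theorem 5). **Three** suffice under an assumption weaker than decidable finiteness (Theorem 6).
* If the class contains the non-empty finite and the co-finite languages, then **two** measures do not suffice (Theorem 8). Neither does any finite set of weightings of one measure (Theorem 9).

Thus the number of weights is determined exactly. So is the number of measures for the regular and the context-free languages. For arbitrary indexable classes, we leave open whether the fourth measure is ever needed.

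Two ideas are taken from [GJLS97]. One is to let strings represent languages, with similarity values tending to 1 so that later representatives can override earlier ones. Like the measures there, ours are asymmetric and are built from an enumeration of the class. The other is to combine locking sequences [BB75] with the observation that a stored negative case may exclude a positive example that was discarded. The main new ingredient is a way of keeping measures in reserve, so that an example the learner is forced to store restores one reserve while it damages another.

Section 2 fixes the model, and Section 3 constructs the measures. Section 4 treats a single weight, and Section 5 treats finite sets of measures. Applications follow in Section 6 and conclusions in Section 7.

## 2 Preliminaries

Let $\Sigma$ be a non-empty finite alphabet. We identify $\Sigma^*$ with $\mathbb N$ through the length-lexicographic order, and $\varepsilon$ denotes the empty string. For a language $L$, put $L^1=L$ and $L^0=\Sigma^*\setminus L$. A class $\mathcal C$ of non-empty languages is **indexable** if it has an **indexing**, that is, an enumeration $(L_j)_{j\in\mathbb N}$ with uniformly decidable membership.

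An **informant** for $L$ is a sequence of examples $(s_x,b_x)$ with $s_x\in L^{b_x}$ in which every string occurs. At any step, $Z^b$ denotes the set of strings read so far with label $b$, the current example included.

A **similarity measure** is a total computable function $\sigma:\Sigma^*\times\Sigma^*\to\mathbb Q\cap[0,1]$. A **case base** $CB$ is a finite set of labeled strings in which no string has both labels. We use the semantics of [GJLS97]:

$$L(CB,\sigma)=\{u\mid \exists (w,1)\in CB\ [\,\sigma(w,u)>0\ \wedge\ \forall (v,0)\in CB\ \ \sigma(w,u)>\sigma(v,u)\,]\}.$$

When $CB$ is understood, we say that $\sigma$ *gives* $u$ the label 1 if $u\in L(CB,\sigma)$, and the label 0 otherwise. This semantics is **monotone**: adding a case with label $b$ never changes the label of a string from $b$ to $1-b$.

The next two definitions are those of [GJLS97].

**Definition 1.** *A case-based learner (CBL) is an algorithm that maps the examples $(s_0,b_0),\dots,(s_x,b_x)$ to a hypothesis $(CB_x,\delta_x)$. It **learns $\mathcal C$ by collecting cases** with respect to a set $\mathcal S$ of measures if, on every informant for every $L\in\mathcal C$,*

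1. *$\delta_x\in\mathcal S$ and $CB_{x-1}\subseteq CB_x\subseteq CB_{x-1}\cup\{(s_x,b_x)\}$ for all $x$, where $CB_{-1}=\emptyset$;*
2. *the hypotheses are eventually equal to one pair $(CB,\delta)$ with $L(CB,\delta)=L$.*

**Definition 2.** *For a measure $\sigma$, let $\mathcal S[\sigma]$ consist of all measures of the form $(w,u)\mapsto\alpha(w)\sigma(w,u)$, where the weights $\alpha(w)$ are rational and almost all equal to 1. Learning by **collecting cases and tuning parameters** with respect to $\sigma$ means learning by collecting cases with respect to $\mathcal S[\sigma]$.*

**Definition 3.** *Let $\mu(\mathcal C)$ be the least size of a set of measures with respect to which some CBL learns $\mathcal C$ by collecting cases.*

Our learners ignore examples they have read before, so we assume that informants contain no repetitions. At each step they compute the **guess** $j$, the least index with $Z^0\subseteq L_j^0$ and $Z^1\subseteq L_j^1$. This is identification by enumeration.

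**Proposition 1** [Gol67]. *On every informant for $L\in\mathcal C$, the guesses converge to the least index of $L$.*

## 3 Representative Cases

Fix an indexing $(L_j)$ of $\mathcal C$ and a number $k\in\{3,4\}$. We attach to every string an instruction that says how it acts when stored.

A **name** $a$ is either a pair $(j,b)$, denoting $[a]=L_j^b$, or an explicitly listed finite set $F$, denoting $[a]=\Sigma^*\setminus F$. In particular, $[\emptyset]=\Sigma^*$. A **tag** is a tuple $(a,p,q,\ell)$, where $a$ is a name, $p$ and $q$ are distinct elements of $\{1,\dots,k\}$, and $\ell\in\mathbb N\cup\{*\}$.

The following lemma uses a standard finite-injury argument (cf. [Soa87]).

**Lemma 1.** *There is a computable assignment $t$ of tags to strings with the following property. If $[a]$ is infinite, then every finite sequence of tags occurs infinitely often as the sequence of tags of consecutive elements of $[a]$.*

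*Proof.* Effectively enumerate all pairs $(a_e,\tau_e)$ of a name and a non-empty finite sequence of tags. We define $t(w)$ by recursion on $w$. Let $\pi_e(w)$ list the tags of the elements of $[a_e]$ below $w$, in increasing order of these elements. Call $e$ *active* at $w$ if $e\le w$, $w\in[a_e]$, and $\tau_e$ does not occur as a block in $\pi_e(w)$.

If no index is active, give $w$ some fixed tag. Otherwise *serve* the least active $e$: take the longest prefix of $\tau_e$, possibly empty, that is a suffix of $\pi_e(w)$, and let $t(w)$ be the next term of $\tau_e$.

By induction, every $e$ is active only finitely often. Indeed, from some point on no smaller index is active. From then on, $e$ is served at successive elements of $[a_e]$ for as long as it is active, and each service lengthens the matched prefix. Hence it is served at most $|\tau_e|$ more times.

If $[a_e]$ is infinite, it follows that $\tau_e$ occurs. Applying this to $\tau\tau\cdots\tau$ gives arbitrarily many occurrences of any $\tau$. $\square$

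In particular, if $L\in\mathcal C$ and $L^b$ is infinite, then every informant for $L$ contains infinitely many examples $(s,b)$ with any prescribed tag.

Let $t(w)=(a,p,q,\ell)$. We call $a$ the name of $w$ and write $p(w)=p$ and $q(w)=q$. The **level** $\operatorname{lev}(w)$ is $\ell$ if $\ell\in\mathbb N$, and the number $w$ if $\ell=*$. For $r\in\{1,\dots,k\}$, and with $h(n)=1-\frac1{n+2}$, define

$$R_r(w)=\begin{cases}[a],& r=p,\\ \Sigma^*,& r=q,\\ \emptyset,&\text{otherwise,}\end{cases}
\qquad
\sigma_r(w,u)=\begin{cases}1,&u=w,\\ h(\operatorname{lev}(w)),&u\in R_r(w)\setminus\{w\},\\ 0,&\text{otherwise.}\end{cases}$$

Each $\sigma_r$ is a similarity measure. We say that $w$ **covers** $u$ under $\sigma_r$ if $u\in R_r(w)$.

The **rank** of a case $(w,b)$ is $2\operatorname{lev}(w)+1-b$. Cases of equal rank have equal labels. For bookkeeping, we regard every case base as containing an imaginary negative case of level $-1$ and rank $-1$ that covers everything under every measure.

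**Lemma 2.** *Under $\sigma_r$, a stored string receives its stored label. Every other string receives the label of a case of highest rank among those covering it.*

*Proof.* We have $\sigma_r(u,u)=1>\sigma_r(w,u)$ for $w\ne u$, which proves the first assertion. An unstored string receives label 1 exactly if some positive case covers it and has a higher level than every negative case covering it. This is the stated comparison of ranks. $\square$

## 4 Case-Based Learning by Tuning a Single Parameter

Instead of silencing obsolete cases one by one, our learner raises one fixed case above all of them. It must also ensure that the case base remains usable when this weight is lowered again.

**Theorem 3.** *Let $\mathcal C$ be an indexable class. There are a similarity measure $\sigma$ and a CBL that learns $\mathcal C$ by collecting cases and tuning parameters with respect to $\sigma$, and that always gives weight 1 to every string other than $\varepsilon$.*

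*Proof.* Use the tags for $k=3$. Put $\sigma(\varepsilon,u)=1$ for all $u$, and $\sigma(w,\varepsilon)=0$ for $w\neq\varepsilon$. For $w,u\ne\varepsilon$, put $\sigma(w,u)=\sigma_{p(w)}(w,u)$. Let $\sigma^{(n)}\in\mathcal S[\sigma]$ be obtained by giving $\varepsilon$ the weight $h(n)$.

Once $\varepsilon$ is stored, Lemma 2 holds for $\sigma^{(n)}$. Here a string $w\ne\varepsilon$ covers the set denoted by its name, and $\varepsilon$ acts as a case of level $n$ covering everything. In the rules below, $\varepsilon$ counts as having no name and level 0.

Given the guess $j$, call an example $(w,b)$ **leading** if $w$ has name $(j,b)$ and its level exceeds that of every stored case that has label $1-b$ and does not have name $(j,1-b)$.

**Observation.** If $CB$ contains $\varepsilon$ and a leading case with label $b$, then $\sigma^{(0)}$ gives label $b$ to all of $L_j^b$.

Indeed, stored strings are labeled according to $L_j$. Any other $u\in L_j^b$ is covered by the leading case. A case with label $1-b$ covering $u$ cannot have name $(j,1-b)$, so its level is lower.

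The learner $M_1$ stores all examples up to and including $\varepsilon$, using $\sigma^{(0)}$. Let $d$ be the label of $\varepsilon$. Afterwards it follows Figure 1. It is initially *unsettled*, and it becomes unsettled whenever its guess changes, before the current example is processed. While settled, it repeats its hypothesis. While unsettled, it outputs $\sigma^{(0)}$.

---

**Learner $M_1$**, when unsettled, on example $(s,b)$ with guess $j$. Let $n$ be the highest level in $CB$. Execute the first applicable rule, if any.

* **(A1)** If $b=1-d$, $s$ has name $(j,b)$, and $\operatorname{lev}(s)\ge n+2$, then store the example, select $\sigma^{(n+1)}$, and become settled.
* **(A2)** If $b=1-d$ and $\sigma^{(0)}$ gives $s$ the label $d$, then store the example.
* **(A3)** If $(s,b)$ is leading and no leading case with label $b$ is stored, then store the example.

---

Figure 1: Tuning the weight of the empty string.

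After (A1), the new case outranks $\varepsilon$, which outranks all other cases. The new case covers $L_j^{1-d}$, and $\varepsilon$ has label $d$. Hence the hypothesis describes $L_j$.

**Claim.** After every step from the arrival of $\varepsilon$ on, $\sigma^{(0)}$ gives label $1-d$ to all of $Z^{1-d}$.

Initially all strings read are stored. If $M_1$ is settled after a step, its hypothesis describes $L_j$ and so agrees with the data. Lowering the weight of $(\varepsilon,d)$ preserves every label $1-d$, so the claim holds.

Now consider a step after which $M_1$ is unsettled. If $b=1-d$, the claim follows from (A2) and monotonicity. If $b=d$, a newly stored case affects only $L_j^d$, which is disjoint from $Z^{1-d}$. This proves the claim.

Consider the steps after $\varepsilon$ has arrived and the guess has stabilized at an index $j$ of the target $L$. If $M_1$ is settled at one of them, we are done. Assume it is not.

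Every case with label $d$ that is now added has name $(j,d)$. Hence the condition for a case with label $1-d$ to be leading no longer changes, and (A3) adds at most one such case.

Rule (A2) is also used only finitely often. This is clear if $L^{1-d}$ is finite. Otherwise, by Lemma 1 and (A3), the case base eventually contains a leading case with label $1-d$. By the Observation, (A2) never applies again.

Thus only finitely many cases with label $1-d$ are added. After the last of them, the condition for a case with label $d$ to be leading is fixed, and (A3) adds at most one more case. So the case base converges.

If $L^{1-d}$ were infinite, Lemma 1 would now supply an example triggering (A1), contrary to our assumption. Therefore $L^d$ is infinite. By Lemma 1 and (A3), the final case base contains a leading case with label $d$. The final hypothesis is correct on $L^d$ by the Observation, and on $L^{1-d}$ by the Claim. $\square$

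## 5 Case-Based Learning with Finitely Many Similarity Measures

The learner $M_1$ still uses infinitely many measures. We now show that the measures $\sigma_1,\dots,\sigma_k$ of Section 3 are enough.

**Definition 4.** *At a given step, an index $r\in\{1,\dots,k\}$ is*

* *$d$-**correct** if $\sigma_r$ gives label $d$ to all of $Z^d$;*
* *$d$-**pure** if $\sigma_r$ gives label $d$ to every string outside $Z^{1-d}$;*
* *$(d,n)$-**sealed** if no stored case has rank above $2n+1-d$, and every string outside $Z^{1-d}$ is covered under $\sigma_r$ by a case with label $d$ and level $n$.*

Pure indices are the reserves. A learner that has both a 0-pure and a 1-pure index can afford to discard examples until a useful one arrives.

**Lemma 4.**

(a) *Reading an example without storing it preserves purity and sealedness. A $d$-pure index $r$ remains $d$-pure when $(s,b)$ is stored, provided that $b=d$ or $r\notin\{p(s),q(s)\}$.*

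(b) *A $(d,n)$-sealed index is $d$-pure. It remains sealed when a case of rank at most $2n+1-d$ is stored.*

(c) *If $(s,b)$ is stored and no case has higher rank, then $q(s)$ is $b$-pure.*

(d) *In the situation of (c), suppose that $s$ has name $(j,b)$, where $j$ is the guess, and that $p(s)$ was $(1-b)$-pure before. Then $L(CB,\sigma_{p(s)})=L_j$.*

*Proof.* Part (a) holds because the sets $Z^b$ only grow, the semantics is monotone, and for $r\notin\{p(s),q(s)\}$ the new case affects only $s$. Parts (b) and (c) follow directly from the definitions and Lemma 2.

In (d), all of $L_j^{1-b}$ had label $1-b$, since this set is disjoint from $Z^b$. The new case does not affect these strings. By Lemma 2, all of $L_j^b$ now has label $b$. $\square$

**Theorem 5.** *Every indexable class $\mathcal C$ satisfies $\mu(\mathcal C)\le4$.*

*Proof.* Let $k=4$. The learner $M_4$ has three kinds of modes, with the following invariants.

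* $\mathit{closed}(d,n,r)$: the index $r$ is $(1-d)$-correct, and the other three indices are $(d,n)$-sealed.
* $\mathit{open}(r_0,r_1)$: the indices $r_0$ and $r_1$ are distinct, $r_0$ is 0-pure, and $r_1$ is 1-pure. We denote the two remaining indices by $c<c'$.
* $\mathit{ready}(r_0,r_1,d,n)$: the invariant of $\mathit{open}(r_0,r_1)$ holds, and $c,c'$ are $(d,n)$-sealed.

The learner starts unsettled in $\mathit{closed}(0,-1,1)$, with $\sigma_1$ selected. The invariant holds because of the imaginary case. It always outputs the measure selected last. As before, it does nothing while settled, and it becomes unsettled as soon as its guess changes. Its rules are given in Figure 2.

---

**Learner $M_4$**, when unsettled, on example $(s,b)$ with guess $j$. At most one rule is executed.

In mode $\mathit{closed}(d,n,r)$:

* **(B1)** If $b=1-d$, store the example. If its rank exceeds $2n+1-d$, enter $\mathit{open}(r_0,r_1)$, where $r_b=q(s)$ and $r_d$ is the least index outside $\{p(s),q(s),r\}$.
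* **(B2)** If $b=d$, the tag of $s$ has the form $((j,d),r,\cdot,n)$, and no case with label $d$ and a tag of this form is stored, then store the example.

In mode $\mathit{open}(r_0,r_1)$:

* **(B3)** If $t(s)=(\emptyset,c,c',n)$ for a number $n$ above all stored levels, store the example and enter $\mathit{ready}(r_0,r_1,b,n)$.

In mode $\mathit{ready}(r_0,r_1,d,n)$:

* **(B4)** If $b=d$ and $t(s)=((j,b),r_{1-d},r_d,n)$, store the example, select $\sigma_{r_{1-d}}$, enter $\mathit{closed}(d,n,r_{1-d})$, and become settled.
* **(B5)** If $b=1-d$ and $t(s)=((j,b),c,c',n+1)$, store the example, select $\sigma_c$, enter $\mathit{open}(r_0,r_1)$, and become settled.

---

Figure 2: Collecting cases with four measures.

We first verify the invariants.

In (B1), the index $r$ remains $(1-d)$-correct. If the mode does not change, Lemma 4(b) preserves the seals. If it changes, $r_b$ is $b$-pure by Lemma 4(c). The index $r_d$ exists because $k=4$. It was sealed, and it remains $d$-pure by Lemma 4(a).

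Rule (B2) preserves the seals. Under $\sigma_r$ it affects only $L_j^d$, so $r$ remains $(1-d)$-correct.

Rules (B3) and (B5) preserve the purity of $r_0$ and $r_1$ by Lemma 4(a), and (B3) seals $c$ and $c'$. Rule (B4) seals $r_d$ and leaves $c,c'$ sealed.

Finally, after (B4) or (B5) the hypothesis describes $L_j$, by Lemma 4(d). It therefore agrees with the data for as long as $M_4$ stays settled. This gives the correctness required in the closed mode entered by (B4).

Now consider the steps after the guess has stabilized at an index $j$ of $L$. If $M_4$ is settled at one of them, it has learned $L$. Assume it is not.

Then it is never in a ready mode. Indeed, one of $L^d$ and $L^{1-d}$ is infinite, so Lemma 1 would supply an example for (B4) or (B5). Nor is it ever in an open mode, since (B3) would eventually apply. Hence it stays in one mode $\mathit{closed}(d,n,r)$, where its measure is $\sigma_r$. We have $n\ge0$, because the first positive example ends the initial mode.

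The set $L^{1-d}$ is finite, since otherwise Lemma 1 would supply an example ending the mode through (B1). Thus $L^d$ is infinite, and eventually the case base contains a case as described in (B2). Only finitely many cases are added, so $M_4$ converges. The case just mentioned has highest rank and covers $L^d$ under $\sigma_r$, and $r$ is $(1-d)$-correct. Therefore the final hypothesis describes $L$. $\square$

One measure can be saved if the learner can name a label that occurs infinitely often.

**Definition 5.** *An indexable class is **oriented** if it has an indexing $(L_j)$ and a computable function $o:\mathbb N\to\{0,1\}$ such that $L_j^{o(j)}$ is infinite for every $j$.*

A class with an indexing for which finiteness is decidable is oriented: let $o(j)=1$ exactly if $L_j$ is infinite.

**Theorem 6.** *Every oriented indexable class $\mathcal C$ satisfies $\mu(\mathcal C)\le3$.*

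*Proof.* Let $k=3$. The learner $M_3$ has two kinds of modes, with the following invariants.

* $\mathit{closed}(d,n,r)$: all three indices are $(d,n)$-sealed, and $r$ is $(1-d)$-correct. The learner outputs $\sigma_r$, which thus gives label $1-d$ exactly to $Z^{1-d}$.
* $\mathit{open}(c,r_0,r_1)$: the three indices are distinct, $r_0$ is 0-pure, and $r_1$ is 1-pure. The learner outputs $\sigma_c$. It keeps a set $D\subseteq\{0,1\}$ such that $\sigma_c$ gives label $b$ to all of $L_j^b$ for each $b\in D$.

It starts in $\mathit{closed}(0,-1,1)$. A new **round** begins immediately after it enters an open mode. A new round also begins whenever the guess changes in an open mode, before the current example is processed. At the start of a round, $D$ is set to $\emptyset$, and all cases then stored are called **old**. The rules are given in Figure 3.

---

**Learner $M_3$** on example $(s,b)$ with guess $j$. Put $e=o(j)$. At most one rule is executed.

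In mode $\mathit{closed}(d,n,r)$:

* **(C1)** If $b=1-d$, store the example. If its rank exceeds $2n+1-d$, enter $\mathit{open}(c,r_0,r_1)$, where $c=p(s)$, $r_b=q(s)$, and $r_d$ is the third index. If this happens and $s$ has name $(j,b)$, then set $D=\{0,1\}$.

In mode $\mathit{open}(c,r_0,r_1)$:

* **(C2)** Suppose $b\notin D$, the tag of $s$ has the form $((j,b),c,r_b,\cdot)$, and $\operatorname{lev}(s)$ exceeds the level of every old case with label $e$ or $1-b$. Store the example and add $b$ to $D$. If $b=e$, record $n=\operatorname{lev}(s)$.
* **(C3)** Suppose $D=\{e\}$, $b=e$, and $t(s)=(F,r_{1-e},c,n)$, where $F=Z^{1-e}$ and $n$ is the recorded level. Suppose also that all strings up to $\max(F\cup\{n\})$ have been read. Store the example and enter $\mathit{closed}(e,n,r_{1-e})$.

---

Figure 3: Collecting cases with three measures.

Rule (C1) preserves the invariants by Lemma 4. In particular, Lemma 4(d) justifies setting $D=\{0,1\}$.

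Rule (C2) preserves the purity of $r_0$ and $r_1$ by Lemma 4(a). Under $\sigma_c$, the new case covers exactly $L_j^b$, and it outranks all old cases with label $1-b$. A case with label $1-b$ that is not old covers only $L_j^{1-b}$ under $\sigma_c$. So all of $L_j^b$ receives label $b$, and the labels on $L_j^{1-b}$ are unchanged.

When (C3) applies, exactly one case has been added in the round. It has label $e$ and level $n$, it outranks all old cases, and it covers everything under $\sigma_{r_e}$. The new case has the same rank. It covers everything under $\sigma_c$, and exactly $\Sigma^*\setminus F$ under $\sigma_{r_{1-e}}$. Hence all three indices are sealed, and $\sigma_{r_{1-e}}$ still gives label $1-e$ to $F$. Thus the invariants always hold.

Consider the steps after the guess has stabilized at an index $j$ of $L$. If $M_3$ is in an open mode with $D=\{0,1\}$ at one of them, its hypothesis describes $L$ and never changes again. Assume this does not happen. We distinguish three cases.

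*Case 1.* The learner eventually stays in one mode $\mathit{closed}(d,n,r)$.

By Lemma 1 and (C1), $L^{1-d}$ is finite. Once $Z^{1-d}=L^{1-d}$, the hypothesis is constant and correct.

*Case 2.* The learner eventually stays in one round.

By Lemma 1 and (C2), every $b$ for which $L^b$ is infinite enters $D$. Since $L^e$ is infinite and $D\ne\{0,1\}$, the set $L^{1-e}$ is finite and eventually $D=\{e\}$. From some step on, $F=L^{1-e}$ and all strings up to $\max(F\cup\{n\})$ have been read. Lemma 1 then supplies an example for (C3), a contradiction.

*Case 3.* Rule (C3) is applied infinitely often.

Call these applications *closings*, and put $A=L^{1-e}$. The elements of $A$ read between two successive closings form a *batch*. Every batch is non-empty, because the learner has to leave the closed mode. Hence $A$ is infinite.

At a closing with level $n$, the elements of $A$ already read form an initial segment of $A$, and every unread string exceeds $n$. So the batches are intervals of $A$ that partition all of $A$ except a finite initial segment.

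By Lemma 1, there is a block of twelve consecutive elements of $A$ beyond this segment with tags $((j,1-e),p,q,*)$, where $(p,q)$ runs twice through the six possible pairs in the same order. Each element of the block is its own level. This level therefore exceeds the level of the last closing before the element is read.

Consequently, no element of the block is read in a closed mode, since (C1) would set $D=\{0,1\}$. But the first element read of every batch is read in a closed mode. Thus no batch is contained in the block. The block therefore meets at most two batches, and one of them contains six consecutive elements of the block.

These six elements are all read in the single round between two successive closings. One of them has $(p,q)=(c,r_{1-e})$. No case with label $e$ is stored between the earlier closing and the start of this round, so the level of this element exceeds that of every old case with label $e$. By (C2), we have $1-e\in D$ after it is read. Then (C3) cannot end the round, a contradiction.

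Only Case 1 is possible, and so $M_3$ learns $L$. $\square$

The function $o$ is used only by the learner. Hence three computable measures suffice for *every* indexable class if the learner need not be computable.

We turn to lower bounds, which hold even for non-computable learners. Let $\mathcal C$ contain all non-empty finite and all co-finite languages. Suppose that $M$ learns $\mathcal C$ by collecting cases with respect to arbitrary measures $\delta_1,\dots,\delta_m$.

A **history** $\rho$ is a finite sequence of examples with at least one positive example and no repeated string. Write $\rho^+$ and $\rho^-$ for its sets of positive and negative strings. Let $H_r(\rho)$ be the language described by $\delta_r$ and the case base of $M$ after $\rho$.

Given a history $\lambda$, let $X$ be the set of strings not occurring in it, and put

$$I=\{r\mid H_r(\lambda)\text{ is co-finite}\},\qquad Y=X\cap\bigcap_{r\in I}H_r(\lambda),$$

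$$K_r(v)=\{u\mid \delta_r(v,u)\ge\delta_r(w,u)\text{ for every positive case }(w,1)\text{ in the case base after }\lambda\}.$$

Both $X$ and $Y$ are co-finite. As long as no further positive case is stored, storing $(v,0)$ removes exactly the elements of $K_r(v)$ from the language described under $\delta_r$. Call $v$ **$r$-heavy** if $K_r(v)$ is infinite. For finite $U\subseteq X$, let $\lambda U$ denote $\lambda$ followed by the elements of $U$, in increasing order, as positive examples.

**Lemma 7.** *Every history has an extension $\lambda$ such that the following hold for all finite $U\subseteq X$.*

(a) *After $\lambda$, the learner stores nothing while reading $U$.*

(b) *If $v\in Y\setminus U$, then $M$ stores $(v,0)$ when it is presented directly after $\lambda U$.*

(c) *Let the history $\rho$ consist of $\lambda U$ followed by zero or more negative examples. There is an $r$ with $\rho^+\subseteq H_r(\rho)$ such that, if $H_r(\rho)$ is infinite, some $r$-heavy string $v$ not occurring in $\rho$ satisfies $K_r(v)\cap\rho^+=\emptyset$.*

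(d) *For some $r\in I$, the set $Y$ contains infinitely many $r$-heavy strings.*

*Proof.* Call a history a *lock* if no extension by positive examples changes the output of $M$. By the argument of [BB75], every history $\rho$ can be extended to a lock by positive examples. Otherwise we could alternately force a mind change by positive examples and append the least missing string as a positive example. This would give an informant for $\Sigma^*\setminus\rho^-$ on which $M$ diverges. At a lock $\lambda$, the hypothesis must describe $\Sigma^*\setminus\lambda^-$.

Among the locks extending the given history, choose $\lambda$ with $|I|$ maximal. Then (a) holds.

Suppose (b) fails. Extend $\lambda U(v,0)$ to a lock $\lambda'$ by positive examples. Only positive cases have been added since $\lambda$, so $H_r(\lambda')$ is co-finite and contains $v$ for all $r\in I$. The hypothesis at $\lambda'$ describes a co-finite language omitting $v$. Its measure therefore has an index outside $I$, contradicting maximality.

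For (c), continue $\rho$ by presenting all remaining strings as negative examples. Since $M$ learns $\rho^+$, there are an $r$ and a finite set $V$ of strings not occurring in $\rho$ with

$$\rho^+=H_r(\rho)\setminus\bigcup_{v\in V}K_r(v).$$

None of these sets $K_r(v)$ meets $\rho^+$. If $H_r(\rho)$ is infinite, one of them is infinite.

For (d), let $U\subseteq X$ be any finite set that contains $X\setminus Y$ and, for each $r\notin I$, a string outside $H_r(\lambda)$. Part (c), applied to $\lambda U$, gives an $r\in I$ and an $r$-heavy string in $Y\setminus U$. Since $U$ can be enlarged arbitrarily and $I$ is finite, (d) follows. $\square$

**Theorem 8.** *If $\mathcal C$ contains all non-empty finite and all co-finite languages, then $\mu(\mathcal C)\ge3$.*

*Proof.* Suppose $m=2$, allowing $\delta_1=\delta_2$, and take $\lambda$ from Lemma 7. We may assume that part (d) holds with $r=1$.

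**Claim.** Let $v\in Y$ be $r$-heavy, and let $r'=3-r$. Then $X\setminus\{v\}\subseteq H_{r'}(\lambda)\setminus K_{r'}(v)$. Moreover, for every finite $U\subseteq X\setminus\{v\}$ there is an $r'$-heavy $v'\in X\setminus U$ with $K_{r'}(v')\cap U=\emptyset$.

To prove this, enlarge $U$ within $X\setminus\{v\}$ so that it meets $K_r(v)$, and put $\rho=\lambda U(v,0)$. By Lemma 7(a,b), we have $H_i(\rho)=H_i(\lambda)\setminus K_i(v)$ for $i=1,2$. Since $U\not\subseteq H_r(\rho)$, the index in Lemma 7(c) is $r'$. Thus $U\subseteq H_{r'}(\lambda)\setminus K_{r'}(v)$. As $U$ was arbitrary, the first assertion follows. In particular, $H_{r'}(\rho)$ is infinite, and Lemma 7(c) gives the second assertion.

Choose distinct 1-heavy strings $v,v_1\in Y$. By the Claim, $H_2(\lambda)$ is co-finite, so $I=\{1,2\}$. Apply the Claim to $v$ and $U=\{v_1\}\cup(X\setminus Y)$. We obtain a 2-heavy $v_2\in Y\setminus\{v_1\}$ with $v_1\notin K_2(v_2)$. The Claim applied to $v_2$ also gives $v_1\notin K_1(v_2)$.

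For $i=1,2$, choose $u_i\in K_i(v_i)\cap X$ different from $v_1$ and $v_2$. Consider

$$\rho=\lambda\{u_1,u_2\}(v_2,0)(v_1,0).$$

By Lemma 7(b), $M$ stores $(v_2,0)$. After that, both measures still give $v_1$ the label 1. If $M$ discarded $(v_1,0)$, we could continue with positive examples only. It would then mislabel $v_1$ forever on an informant for a co-finite language.

So $M$ stores $(v_1,0)$ as well. But then $u_1\notin H_1(\rho)$ and $u_2\notin H_2(\rho)$, contradicting Lemma 7(c). $\square$

Our last theorem shows that the weight in Theorem 3 must in general take infinitely many values. It also shows that Theorem 5 cannot be obtained by weighting a single measure.

**Theorem 9.** *Let $\mathcal C$ contain all non-empty finite and all co-finite languages, and let $\sigma$ be any measure. No CBL learns $\mathcal C$ by collecting cases with respect to a finite subset of $\mathcal S[\sigma]$.*

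*Proof.* Suppose $M$ succeeds with $\delta_1,\dots,\delta_m\in\mathcal S[\sigma]$. Let $T$ be the finite set of strings whose weight differs from 1 in at least one of these measures. Apply Lemma 7 to a history in which all of $T$ is negative and one other string is positive.

All positive cases and all strings in $X$ have weight 1 in every $\delta_r$. So for $v\in X$, the set $K_r(v)$ does not depend on $r$. By Lemma 7(d), it is infinite for some $v\in Y$. Choose $u\in K_r(v)\cap X$ with $u\ne v$.

On $\rho=\lambda\{u\}(v,0)$, the learner discards $(u,1)$ and stores $(v,0)$. Hence $u\notin H_r(\rho)$ for all $r$, contradicting Lemma 7(c). $\square$

## 6 Application: CDLs, Regular and Context-Free Languages

A **containment decision list** (CDL) [SS92] is a finite list of labeled non-empty strings followed by a labeled copy of $\varepsilon$. It gives a string $w$ the label of the first entry that is a substring of $w$.

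For the languages of CDLs, one measure is insufficient and unbounded tuning is sufficient [GJLS97, Corollaries 10 and 11]. We can now give the exact requirements. As throughout, classes consist of non-empty languages.

**Corollary 10.** *Let $\mathcal C$ be the class of languages of CDLs, of regular languages, or of context-free languages. Then $\mu(\mathcal C)=3$. Moreover, for learning $\mathcal C$ by collecting cases and tuning parameters with respect to a suitable measure, one tunable weight is necessary and sufficient.*

*Proof.* A CDL can be effectively converted into a finite automaton. Membership, emptiness, and finiteness are decidable for finite automata and context-free grammars [HU79]. So all three classes are indexable and oriented, and Theorem 6 gives $\mu(\mathcal C)\le3$.

Let $L$ be finite or co-finite, and choose $n\ge1$ such that all strings of length at least $n$ have the same label. List all strings of length at most $n$ with their labels, in order of decreasing length. This CDL accepts $L$. Hence Theorem 8 applies to all three classes and gives $\mu(\mathcal C)\ge3$.

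In particular, a learner that tunes no weight fails. One weight suffices by Theorem 3. $\square$

The choice of the measure remains essential. If similarity is simply the substring test, the languages of CDLs cannot be learned even with unbounded tuning [GJLS97, Theorem 13].

## 7 Conclusions

A learner that collects cases needs very little control over its similarity measure. If it works by weighting cases, one fixed string with an adjustable weight suffices for every indexable class, although finitely many weightings do not. If it may switch between unrelated measures, four always suffice. Three suffice for oriented classes, and three are necessary once the finite and the co-finite languages are present.

It remains open whether some indexable class requires four measures. By Theorem 6, such a class cannot be oriented, and the fourth measure would be needed only because the learner must be computable. It is also open whether the upper bounds can be attained with symmetric measures.

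## References

- [BB75] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.
- [BJ99] H.-R. Beick and K. P. Jantke. Validation of CBL principles. In *Proceedings of FLAIRS 1999*. AAAI Press, 1999.
- [CS93] S. Cost and S. Salzberg. A weighted nearest neighbor algorithm for learning with symbolic features. *Machine Learning*, 10:57–78, 1993.
- [GJLS97] C. Globig, K. P. Jantke, S. Lange, and Y. Sakakibara. On case-based learnability of languages. *New Generation Computing*, 15(1), 1997.
- [GL94] C. Globig and S. Lange. On case-based representability and learnability of languages. In *Proceedings of AII'94 and ALT'94*, LNAI 872, pages 106–120. Springer-Verlag, 1994.
- [Gol67] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.
- [HU79] J. E. Hopcroft and J. D. Ullman. *Introduction to Automata Theory, Languages, and Computation*. Addison-Wesley, 1979.
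- [Jan92] K. P. Jantke. Case-based learning in inductive inference. In *Proceedings of COLT'92*, pages 218–223. ACM Press, 1992.
- [JL95] K. P. Jantke and S. Lange. Case-based representation and learning of pattern languages. *Theoretical Computer Science*, 137:25–51, 1995.
- [KMSV26] J. Kleinberg, A. Mehrotra, A. Saberi, and G. Velegkas. On language generation in the limit with bounded memory. arXiv:2605.30324, 2026.
- [SJL94] Y. Sakakibara, K. P. Jantke, and S. Lange. Learning languages by collecting cases and tuning parameters. In *Proceedings of AII'94 and ALT'94*, LNAI 872, pages 532–546. Springer-Verlag, 1994.
- [Soa87] R. I. Soare. *Recursively Enumerable Sets and Degrees*. Springer-Verlag, 1987.
- [SS92] Y. Sakakibara and R. Siromoney. A noise model on learning sets of strings. In *Proceedings of COLT'92*, pages 295–302. ACM Press, 1992.
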